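# Reinforcement Learning with Memory Reduces to Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In an $m$-step decodable POMDP, the hidden state is a function of the last $m$ observations and the actions between them. With rich observations, published algorithms for this model rely on either an optimistic search with no known efficient implementation or a generative model of the observations. We show that neither is needed. Given a class of decoders containing the true one, an $\epsilon$-optimal policy can be learned with $\mathrm{poly}(S,A^m,H,1/\epsilon)$ calls to an agnostic classification algorithm and polynomial additional work. We assume no completeness, reachability or gap condition. The method extends to unbounded memory, with no exponential factor, when states with different dynamics can be told apart by their futures. It also gives a polynomial-time algorithm, without oracles, for decoders that are linear in known features. The main tool is a *splicing controller*, which repeatedly replaces its own past by a stored one. Its value depends only on the latent state, however wrong its learned components are.

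## 1 Introduction

An agent that sees the world through a camera rarely learns its state from a single frame. It has to combine several frames, and it has to learn how to combine them while it explores. Efroni, Jin, Krishnamurthy and Miryoosefi (2022) modeled this problem by *$m$-step decodable POMDPs*, in which an unknown decoder maps the last $m$ steps to one of $S$ latent states. They proved that a near-optimal policy can be found with a number of episodes that is exponential only in $m$ and independent of the number of observations.

Their algorithm searches a confidence set of value functions, and no efficient way to do so is known. It also needs Bellman completeness, which they asked whether one can remove. Later work obtained efficient planning by fitting a likelihood model of the observations. For a camera, this means learning to generate images in order to control a few underlying variables.

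Without memory, the theory is more satisfying. The case $m=1$ is the block MDP. There it suffices to have a class containing the true decoder and a supervised learning algorithm for that class. This leads to the question we study: *does reinforcement learning still reduce to supervised learning when the agent needs memory?*

**Our contributions.** We show that it does.

- **Short-term memory (Theorem 4.1).** Every $m$-step decodable POMDP can be learned from a realizable decoder class with $\mathrm{poly}(S,A^m,H,1/\epsilon)$ calls to an agnostic classifier for products of two decoder indicators. The classifier may be improper. To our knowledge, this is the first oracle-efficient algorithm for the model that needs only a decoder class.
- **An algorithm without oracles (Corollary 4.2).** If the state indicators are linear in known features of the last $m$ steps, the whole algorithm runs in time polynomial in the parameters above and the feature dimension.
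- **Unbounded memory (Theorem 4.4).** Suppose the decoder needs the entire history, as a recurrent network would. If states with different transition probabilities have distinguishable futures, the reduction is polynomial in all parameters. This condition concerns pairs of states and requires no linear independence of the emissions.

The obstacle to such results is that a learned policy with memory reacts to old observations. Its value is then not a function of the latent state, so the regressions used in dynamic programming are misspecified. Our policies avoid this by discarding their past at each step and substituting a stored window from another episode.

### 1.1 Related Work

**Decodable POMDPs.** Uehara et al. (2022a) gave an actor-critic algorithm under a completeness condition. Zhan et al. (2022), Liu et al. (2022b) and Chen et al. (2022) gave sample-efficient model-based algorithms. These algorithms search over confidence sets or model classes. The closest computational results are those of Guo et al. (2023) and Zhang et al. (2023). They plan efficiently and allow low-rank latent dynamics, but need a realizable model of the observations and a maximum likelihood oracle for it. Other efficient algorithms assume deterministic latent dynamics (Uehara et al., 2022b) or access to the latent state during training (Cai et al., 2024).

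**Block MDPs.** Reductions to supervised learning for $m=1$ were developed by Du et al. (2019), Misra et al. (2020), Mhammedi et al. (2023), and Rohatgi and Foster (2025). We borrow from this line the clustering of regression outputs and the contrast between real and swapped transitions. Our outer loop is an explore-or-exploit argument (Kearns and Singh, 2002), in the iterated form used by Golowich et al. (2022) and Rohatgi and Foster (2025). Some oracle is unavoidable, since reinforcement learning is at least as hard as noisy supervised learning of the decoder (Golowich et al., 2023). Even for $m=1$, regression on single observations is insufficient under a cryptographic assumption (Golowich et al., 2024). Our oracle likewise takes pairs as input.

**Long memory.** Weakly revealing POMDPs are statistically tractable given a model class (Liu et al., 2022a), and tabular observable POMDPs can be learned in quasi-polynomial time (Golowich et al., 2022). Representing states by stored prefixes, and separating them by tests, goes back to Angluin (1987). Pairwise distinguishability is standard for probabilistic automata and regular decision processes over finite alphabets (Clark and Thollard, 2004; Ronca and De Giacomo, 2021; Deb et al., 2024). Our planner combines policy search by dynamic programming (Bagnell et al., 2003) with the policy graphs of point-based planning (Pineau et al., 2003; Bai et al., 2010). The new element is to build such a graph from ordinary episodes, by applying learned predictors to spliced windows.

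## 2 Preliminaries

**POMDPs.** We use the model of Efroni et al. (2022). There are $S$ latent states, $A$ actions, a horizon $H$, and a countable observation set of arbitrary size. The initial state is random. At step $h$ the agent sees $o_h\sim\mathbb O_h(\cdot\mid s_h)$, receives $r_h(o_h)\ge0$ and chooses $a_h$. The state then moves to $s_{h+1}\sim\mathbb P_h(\cdot\mid s_h,a_h)$. The total reward of an episode is at most 1. The learner knows $S,A,H$ and $m$. It never sees a state and cannot reset within an episode.

**Multi-step decodability.** The *window* at step $h$ is $z_h=(o_{h-m+1},a_{h-m+1},\dots,a_{h-1},o_h)$, truncated at step 1. For $m=H$ it is the whole history. We write $z\oplus(a,o)$ for the next window, obtained by appending $(a,o)$ and dropping the oldest pair if necessary. An object is *reachable* if it occurs with positive probability under uniformly random actions.

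**Assumption 2.1 (Decodability).** There are maps $\phi_h^\star$ such that $s_h=\phi^\star_h(z_h)$ on every reachable trajectory.

**Futures.** The *future* at step $h$ is $y_h=(a_h,o_{h+1},\dots,a_{H-1},o_H)$. A *test* is a bounded function $g$ of the future. We write
$$v_g(s)=\mathbb E[g(y_h)\mid s_h=s],$$
where all actions from step $h$ on are uniform. With such actions, $y_h$ is independent of the history given $s_h$. Note that $y_h$ contains the window $z_{h+m}$.

**Policies and learning objective.** A policy may depend on the whole history, and $V^\pi$ is its expected total reward. A *latent policy* chooses $a_h$ as a deterministic function of $(h,s_h)$. Under Assumption 2.1, some latent policy attains the optimal value $V^\star$. We seek $\hat\pi$ with $V^{\hat\pi}\ge V^\star-\epsilon$, for $\epsilon\in(0,1)$.

### 2.1 Function approximation

The learner has decoder classes $\Phi_h$, whose members map windows to states.

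**Assumption 2.2 (Realizability).** $\phi_h^\star\in\Phi_h$ for every $h$.

We also use classes $\mathcal G_h$ of $\{0,1\}$-valued tests that contain both constants. Except in Section 4.1, these come from the decoders. The nonconstant members of $\mathcal G_h$ are $\mathbb 1\{\phi(z_{h+m})=s\}$ for $\phi\in\Phi_{h+m}$, when $h+m\le H$. Define
$$\mathcal C_h=\big\{(z,y)\mapsto\mathbb 1\{\phi(z)=s\}\,g(y)\ :\ \phi\in\Phi_h,\ s\in[S],\ g\in\mathcal G_h\big\}.$$

**Definition 2.3 (Classification oracle).** The oracle receives $h,\xi,\delta$ and $n(\xi,\delta)$ independent examples $((z,y),b)$ from an arbitrary distribution, where $b\in\{0,1\}$. With probability at least $1-\delta$, it returns a Boolean function $f$ with
$$\Pr[f(z,y)\ne b]\le\inf_{c\in\mathcal C_h}\Pr[c(z,y)\ne b]+\xi .$$
Both running the oracle and evaluating $f$ take time at most $T(\xi,\delta)$.

This is ordinary agnostic PAC learning, and $f$ need not belong to $\mathcal C_h$. We take $n$ and $T$ to be nonincreasing in their arguments. For finite classes, empirical risk minimization gives $n=O(\xi^{-2}\log(|\mathcal C_h|/\delta))$. Our algorithms access $\Phi$ and $\mathcal G$ only through the oracle.

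A procedure is **efficient in** a list of parameters if the following hold for some polynomial $P$ in those parameters and $S,A,H$:

- it makes at most $P$ oracle calls, each with $\xi,\delta\ge1/P$;
- it plays at most $P\cdot n(1/P,1/P)$ episodes;
- its running time is polynomial in $P$ and $T(1/P,1/P)$.

## 3 Warmup: Learning from an Exploratory Policy

Suppose first that we are given a policy $\rho$ that visits the relevant states. Let $\nu_t$ be the law of an episode in which $\rho$ chooses $a_1,\dots,a_{t-1}$ and all later actions are uniform. Put $\nu_0=\nu_1$.

Efroni et al. (2022, Appendix C) observed that $s_{t+1}$ is determined by $(s_t,a_t,o_{t+1})$. We use this fact in the following form. All proofs are in the appendices.

**Lemma 3.1 (Splicing).** Let $z$ be a reachable window at step $t<H$ and let $s=\phi_t^\star(z)$. Draw $s'\sim\mathbb P_t(\cdot\mid s,a)$ and $o\sim\mathbb O_{t+1}(\cdot\mid s')$. Then $\phi^\star_{t+1}(z\oplus(a,o))=s'$ almost surely.

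So an agent in state $s$ can decode its next state using *any* reachable window of $s$, including one recorded in a different episode.

A **splicing controller** stores a finite list of windows, called *references*, for each step up to a last step $h$. A *node* at step $t<h$ is a pair $(z,a)$ of a reference and an action. A node at step $h$ is just a reference. Each node $n$ carries a score function $\hat Z_n$ on windows.

The controller starts at the step-1 node maximizing $\hat Z_n(o_1)$. At node $(z,a)$ it plays $a$, observes $o$, and moves to the next-step node maximizing $\hat Z_n(z\oplus(a,o))$. From step $h$ on it plays uniformly.

Once placed at a node, the controller never reads an earlier observation of the current episode. Hence, for any payoff computed from its subsequent nodes, actions and observations, there is a function $Z_n$ with
$$\mathbb E[\text{payoff when started at node }n\text{ at step }t\mid\text{history up to }o_t]=Z_n(s_t).\tag{1}$$
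This holds for arbitrary score functions, and even when the reference of $n$ belongs to a different state.

> **Algorithm 1: Plan.** Input: a policy $\rho$, a last step $h$ and a payoff.
>
> For $t=h,h-1,\dots,1$:
> 1. Draw independent references $z_t$ from $\nu_t$ and form the nodes of step $t$.
> 2. For each such node $n$, generate examples as follows. Draw $z_t$ from $\nu_{t-1}$, hand the episode to the controller at node $n$, and label $z_t$ with the subsequent payoff. Fit $\hat Z_n$ to these examples by regression.
>
> Return the controller.

By (1), every regression in Plan is well specified, with a target that is a function of $\phi^\star_t(z_t)$. Lemma A.2 solves such problems with the oracle.

**Proposition 3.2.** Suppose Assumptions 2.1 and 2.2 hold. Let $\mathcal K_t$ be sets of states such that $\nu_t(s_t=s)\ge\sigma$ for all $s\in\mathcal K_t$. Run Plan with $h=H$ and the rewards as payoff. It is efficient in $1/\sigma,1/\xi,1/\delta$, and with probability at least $1-\delta$ its output satisfies
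$$V^{\hat\pi}\ge V^\pi-\Pr\nolimits^\pi[\,s_t\notin\mathcal K_t\text{ for some }t\,]-\xi$$
for every latent policy $\pi$.

The proposition requires coverage of latent states only, and it has no factor $A^m$. The length of the memory will matter only for exploration.

## 4 Main results

To explore, the learner needs goals that it can recognize. We obtain them by grouping windows whose futures are similar. Define the pseudometric
$$D_h(s,\tilde s)=\sup_{g\in\mathcal G_h}|v_g(s)-v_g(\tilde s)|.$$
The subroutine **Split** (Appendix C) returns at most $S$ possibly overlapping sets of windows, called *cells*. Apart from a set of small probability, all windows of one state lie in a common cell, and windows in a common cell have states that are close in $D_h$.

> **Algorithm 2: Splice.**
>
> 1. Let $\Psi$ contain only the uniform policy.
> 2. Repeat $SH$ times, with $\rho$ the uniform mixture of $\Psi$ at the start of the round. For $h=1,\dots,H-2m$:
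>    - run Split at step $h+m$ on episodes from $\nu_h$;
>    - for each cell $C$, run Plan with last step $h$ and payoff $\mathbb 1\{z_{h+m}\in C\}$, and add the controller to $\Psi$.
> 3. Run Plan with the uniform mixture of $\Psi$, last step $H$ and the rewards as payoff. Return its controller.

Appendix D gives the parameters and the usual repetition that boosts the success probability.

**Theorem 4.1.** Under Assumptions 2.1 and 2.2, Splice is efficient in $A^m$, $1/\epsilon$ and $\log(1/\delta)$, and it returns an $\epsilon$-optimal policy with probability at least $1-\delta$. For finite decoder classes and an empirical risk minimization oracle, it uses
$$\mathrm{poly}\big(S,A^m,H,1/\epsilon,\log(1/\delta)\big)\cdot\log\big(2\max_h|\Phi_h|\big)$$
episodes.

A factor $A^{\Omega(m)}$ is necessary, by the lower bound of Efroni et al. (2022). Steps 1 and 2 never use the rewards, so one run of them serves any later reward function.

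Since the oracle may be improper, it can sometimes be implemented by convex optimization.

**Corollary 4.2.** Suppose Assumption 2.1 holds. Let $\psi_h$ be known feature maps from windows to $\mathbb Q^d$, computable in time $T_\psi$. Suppose each indicator $\mathbb 1\{\phi_h^\star(z)=s\}$ is a linear function of $\psi_h(z)$. Then an $\epsilon$-optimal policy can be learned with probability at least $1-\delta$ in time
$$\mathrm{poly}\big(d,T_\psi,S,A^m,H,1/\epsilon,\log(1/\delta)\big).$$

For example, suppose windows are encoded by $N$ bits and the decoder is a decision tree of depth $r$. Taking all monomials of degree at most $r$ gives running time $N^{O(r)}\mathrm{poly}(S,A^m,H,1/\epsilon,\log(1/\delta))$. For $m>1$, the corollary is not a consequence of linear MDP results. The next window copies part of the current one, so its law need not be linear in $\psi_h$.

### 4.1 Unbounded Memory

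We now allow $m=H$. Some further assumption is necessary, because a combination lock with no observations is decodable from the full history. Let $\mathcal G_h$ be any classes of Boolean tests containing both constants.

**Assumption 4.3 (Distinguishable dynamics).** There is a known $\alpha\in(0,1]$ such that, for every $h<H$ and all states $s,\tilde s$ reachable at step $h$,
$$D_h(s,\tilde s)\ \ge\ \alpha\max_{a,s'}\big|\mathbb P_h(s'\mid s,a)-\mathbb P_h(s'\mid\tilde s,a)\big| .$$

States may be arbitrarily close in $D_h$, provided their dynamics are correspondingly close. The assumption covers two familiar cases.

- **Revealing emissions.** Suppose a class of events $E$ satisfies $\sup_E|\sum_s(b-b')(s)\,\mathbb O_{h+1}(E\mid s)|\ge\alpha_0\|b-b'\|_\infty$ for all distributions $b,b'$. Then the tests $\mathbb 1\{a_h=a,\ o_{h+1}\in E\}$ give $\alpha=\alpha_0/A$.
- **Pairwise distinguishable states.** It suffices that $D_h(s,\tilde s)\ge\alpha$ for all $s\neq\tilde s$. The laws of the futures may be linearly dependent.

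We make three changes to step 2 of Splice.

1. Split is run at every step $t<H$, on episodes from $\nu_{t-1}$.
2. The controllers are *guarded*: they may move only to a node whose reference shares a cell with the window being scored.
3. For each $h<H$ and each cell $C$ of step $h$, Plan is run with last step $h$. The payoff is 1 if the reference held at step $h$ lies in $C$, and 0 otherwise.

**Theorem 4.4.** Suppose Assumptions 2.1, 2.2 and 4.3 hold, for any $m\le H$. The modified algorithm is efficient in $1/\alpha$, $1/\epsilon$ and $\log(1/\delta)$, and it returns an $\epsilon$-optimal policy with probability at least $1-\delta$.

## 5 Challenges and Proof Overview

### 5.1 Challenges: Decoder Classes Are Not Complete

A decoder class induces the value functions $q(\phi(z),a)$, with $q$ an arbitrary table. For $m=1$, the conditional expectation of any function of the next window has this form. For $m=2$ it need not, because consecutive windows overlap. Allowing an auxiliary class for the backups, as Efroni et al. (2022) do, does not solve the problem.

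**Proposition 5.1.** For every $N$ there are decoder classes with $m=H=S=2$ and $|\Phi_h|\le2$ that have the following property. Any class containing the Bellman backups of the induced value functions, in every POMDP decoded by $\Phi$, contains all Boolean functions on a set of $N$ observations.

Exploration has a similar difficulty. In a block MDP, the Bayes classifier between real and swapped transitions is a function of two latent states. With memory, a later window also carries information about the states at its beginning, which the decoder does not output. The Bayes classifier then depends on the emission probabilities, and we have no model of these.

### 5.2 Proof Overview

**Planning errors add.** Identity (1) makes each regression well specified, whatever errors were made at later steps. To compare with a latent policy, we follow the nodes whose references have the correct state. For those nodes, Lemma 3.1 shows that spliced windows are distributed like the real windows used in training. Each step therefore loses only its own regression error.

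**Classification need only find a useful test.** Split maintains a list of tests and estimates their conditional means, which is again a well-specified regression. It then asks the oracle to distinguish real from swapped futures among windows with similar estimates. If two frequent states in that group are far apart in $D_h$, some concept in $\mathcal C_h$ has an advantage, so the oracle's output has one too. Fixing the first argument of that output gives a test that separates two previously unseparated states. This can happen fewer than $S^2$ times.

**Each unsuccessful round finds a new state.** Call a state known if some policy in $\Psi$ visits it often enough. Suppose a policy often leaves the known states, and consider the cell it visits $m$ steps before doing so. Plan learns to reach that cell. Either the new controller passes through an unknown state on the way, or it arrives at a state with nearly the same future, from which uniform actions find an unknown state.

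For unbounded memory, a classifier of whole histories need not remain accurate under a new policy. The guard ensures instead that the controller's reference has nearly the same dynamics as the true state. It is then safe to reward the controller for the reference it holds.

## 6 Conclusion

Decodable POMDPs with short-term memory can be learned efficiently from a decoder class and a classification algorithm. When dynamics are distinguishable, the same is true for memory of any length.

The results have three limitations. First, we assume a realizable decoder, which is stronger than a realizable optimal value function. We therefore remove completeness for decoder classes, and not for arbitrary value classes. Second, our polynomials have large degree and we have not optimized them. Third, exploration uses an agnostic oracle, whereas well-specified regression on pairs suffices for block MDPs (Rohatgi and Foster, 2025). We do not identify the weakest oracle that suffices with memory.

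## Appendix A. Two Uses of the Oracle

Every oracle call and every sampling step uses fresh episodes. Each subroutine has a deterministic bound $Q$ on its number of oracle calls. When it is allowed failure probability $\delta$, we give each call failure probability $\delta/(2Q)$. Oracle failures then contribute at most $\delta/2$ to a union bound, and we do not mention them again. We omit the step index of $\phi^\star$ when it is clear.

**Lemma A.1 (Correlation).** Given a sampler for $(z,y,\ell)$ with $|\ell|\le L$, two oracle calls at accuracy $\xi/(2L)$ produce a function $q$ with values in $\{-1,0,1\}$ such that
$$\mathbb E[\ell\,q(z,y)]\ge\sup_{c\in\mathcal C_h}|\mathbb E[\ell\,c(z,y)]|-\xi .$$

*Proof.* Draw a bit $b$ with conditional mean $(1+\ell/L)/2$. For Boolean $f$, we have $\Pr[f\ne b]=\mathbb E b-\mathbb E[\ell f]/L$. So the oracle returns $f_+$ with $\mathbb E[\ell f_+]\ge\sup_c\mathbb E[\ell c]-\xi/2$. Obtain $f_-$ in the same way from $-\ell$, and put $q=f_+-f_-$. Both suprema are nonnegative because $0\in\mathcal C_h$, so their sum is at least $\sup_c|\mathbb E[\ell c]|$. ∎

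**Lemma A.2 (Regression).** Suppose we can sample $(z,\ell)$ with $|\ell|\le1$ and $\mathbb E[\ell\mid z]=f(\phi^\star(z))$, where $|f|\le 1$. Then $\lceil8S^2/\xi^2\rceil$ uses of Lemma A.1, with $L=2S$ and accuracy $\xi^2/(2S)$, produce $p$ with $\mathbb E|p(z)-f(\phi^\star(z))|\le\xi$.

*Proof.* We use the method of Frank and Wolfe (1956) in $L^2$ of the law of $z$. Identify $f$ with $f\circ\phi^\star$ and write $\mathbb 1_s=\mathbb 1\{\phi^\star(z)=s\}$. Attach the same fixed future to every example, so that hypotheses become functions of $z$.

Set $p_0=0$. At iteration $j$, apply Lemma A.1 to the labels $\ell-p_{j-1}(z)$. Let $q_j$ be $S$ times its output, and put $p_j=\frac1j\sum_{i\le j}q_i$. Since $\mathbb 1_s\in\mathcal C_h$ and $f=\sum_sf(s)\mathbb 1_s$,
$$\langle f-p_{j-1},q_j\rangle\ \ge\ S\max_s|\langle f-p_{j-1},\mathbb 1_s\rangle|-\frac{\xi^2}2\ \ge\ \langle f-p_{j-1},f\rangle-\frac{\xi^2}2 .$$
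The vectors $R_j=j(f-p_j)$ satisfy $R_j=R_{j-1}+f-q_j$. Hence
$$\|R_j\|^2\le\|R_{j-1}\|^2+(j-1)\xi^2+4S^2.$$
Summing gives $\|f-p_J\|^2\le\xi^2/2+4S^2/J\le\xi^2$ for $J=\lceil8S^2/\xi^2\rceil$. The $L^1$ error is at most the $L^2$ error. ∎

The oracle receives only windows, futures and bits. The time to evaluate its output is therefore independent of how the labels were computed, and evaluation costs do not compound across calls.

## Appendix B. Proofs for Section 3

*Proof of Lemma 3.1.* Take a reachable partial trajectory ending in window $z$. Its last state is $s$. Extending it by $(a,s',o)$ almost surely gives a reachable partial trajectory, with last window $z\oplus(a,o)$ and last state $s'$. Apply Assumption 2.1. ∎

We analyze Plan in the generality needed for both theorems. It is applied to two kinds of task.

- In the *reward task*, $h=H$ and the payoff from a node is the sum of the subsequent rewards. The total payoff also includes $r_1(o_1)$.
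- In a *terminal task*, the payoff is $w(z,y_h)\in[0,1]$, where $z$ is the reference held at step $h$.

Fix $\sigma,\xi,\delta\in(0,1)$ and set
$$\eta=\frac{\xi}{2H},\qquad\delta_0=\frac\delta8,\qquad n_0=\Big\lceil\frac1\sigma\log\frac{SH}{\delta_0}\Big\rceil,\qquad\zeta=\frac{\eta\delta_0}{AHn_0}.\tag{2}$$
Plan draws $n_0$ references per step and runs each regression to accuracy $\zeta/(An_0)$.

A *guard* is a family of cells for each step $t\le h$. We require that at each step there is a set of *regular* windows, not necessarily known to the learner, such that:

- **(G1)** $\nu_{t-1}(z_t\text{ is not regular})\le\zeta$.
- **(G2)** For each state $s$, the regular windows that decode to $s$ lie in a common cell.

A guarded controller maximizes its score over the nodes whose reference shares a cell with the window being scored. If there is no such node, it *halts*: it plays uniformly and receives no further payoff. Identity (1) still holds. The unguarded case has a single cell containing all windows, all of which are regular.

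Let $\mathcal K_t$ be as in Proposition 3.2, and let $E_t$ be the event that $s_j\in\mathcal K_j$ for all $j\le t$. For a terminal task, define
$$\underline w(s)=\inf\{v_{w(z,\cdot)}(s): z\text{ regular},\ \phi^\star(z)=s\},$$
taken to be 0 if there is no such $z$.

**Lemma B.1.** Given efficiently decidable cells, Plan is efficient in $1/\sigma,1/\xi,1/\delta$. With probability at least $1-\delta$, the following hold.

1. Every reference is regular, and every $s\in\mathcal K_t$, for $t\le h$, is the state of some reference.
2. For every node $(z,a)$, the window $z\oplus(a,o)$ of Lemma 3.1 is regular with probability at least $1-\eta$.
3. For every latent policy $\pi$, the controller's expected total payoff is at least $V^\pi-\Pr^\pi[E_H^c]-\xi$ in the reward task. In a terminal task it is at least $\mathbb E^\pi[\mathbb 1_{E_h}\underline w(s_h)]-\xi$.

*Proof.* There are at most $AHn_0$ regressions, which gives efficiency. For a window $z'$ at step $t$, let
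$$e_t(z')=\sum_n|\hat Z_n(z')-Z_n(\phi^\star(z'))|,$$
where the sum is over the nodes of step $t$. By (1) and Lemma A.2, $\mathbb E_{\nu_{t-1}}[e_t(z_t)]\le\zeta$.

*The references.* Some state in some $\mathcal K_t$ lacks a reference with probability at most $SHe^{-\sigma n_0}\le\delta_0$. The law of $z_t$ under $\nu_t$ is at most $A$ times its law under $\nu_{t-1}$. So some reference is irregular with probability at most $Hn_0A\zeta\le\delta_0$.

For $t<h$, the references of step $t$ are independent of the score functions of step $t+1$. Draw $z$ as such a reference, $a$ uniformly, and $o$ as in Lemma 3.1. Then $z'=z\oplus(a,o)$ has the law of $z_{t+1}$ under $\nu_t$. Therefore each of
$$\sum_a\Pr[z'\text{ is irregular}\mid z,a]\qquad\text{and}\qquad\sum_a\mathbb E[e_{t+1}(z')\mid z,a]\tag{3}$$
has mean at most $A\zeta$ over $z$. By Markov's inequality and a union bound, both are at most $\eta$ for all references, except with probability $2Hn_0A\zeta/\eta=2\delta_0$. The sampling failures total $4\delta_0=\delta/2$. This proves items 1 and 2.

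*The payoff.* Put $c_t=r_t$ and $\underline w=0$ in the reward task, and $c_t=0$ in a terminal task. Define
$$V_h(s)=\mathbb 1\{s\in\mathcal K_h\}\,\underline w(s),$$
$$V_t(s)=\mathbb 1\{s\in\mathcal K_t\}\;\mathbb E\big[c_{t+1}(o_{t+1})+V_{t+1}(s_{t+1})\mid s_t=s,\ a_t=\pi_t(s)\big].$$
Let $W_t(s)$ be the maximum of $Z_n(s)$ over the step-$t$ nodes whose reference decodes to $s$, or 0 if there are none. On reachable states, all $Z_n$ and $W_t$ lie in $[0,1]$. We claim that on these states
$$W_t(s)\ge V_t(s)-2\eta(h-t).\tag{4}$$

For $t=h$ this follows from item 1. For $s\notin\mathcal K_t$ it holds because $V_t(s)=0$. Otherwise, choose a reference $z$ of $s$ and start the controller at node $(z,\pi_t(s))$ in state $s$. By Lemma 3.1, the spliced window $z'$ decodes to the true next state $s'$.

If $z'$ is regular, (G2) allows every node whose reference decodes to $s'$. Maximizing the score then gives a continuation value of at least $W_{t+1}(s')-e_{t+1}(z')$. This bound also holds when there is no such node, since values are nonnegative. If $z'$ is irregular, the continuation value is at least $W_{t+1}(s')-1$. By the bounds on (3),
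$$W_t(s)\ge\mathbb E[c_{t+1}(o)+W_{t+1}(s')]-2\eta,$$
and (4) follows by backward induction.

The same argument shows that choosing the first node loses at most $2\zeta\le2\eta$. So the expected total payoff is at least $\mathbb E[c_1(o_1)+V_1(s_1)]-\xi$. In a terminal task, this expectation equals $\mathbb E^\pi[\mathbb 1_{E_h}\underline w(s_h)]$. In the reward task, it equals $\mathbb E^\pi\sum_t\mathbb 1_{E_{t-1}}r_t(o_t)$, which is at least $V^\pi-\Pr^\pi[E_H^c]$. ∎

Proposition 3.2 is the unguarded reward task.

## Appendix C. The Subroutine Split

Fix a step $u$, and let $\nu$ be the law of an episode whose actions are uniform from step $u$ on.

**Lemma C.1.** Given $\beta,\zeta,\delta\in(0,1)$, Split is efficient in $1/\beta,1/\zeta,1/\delta$ and returns at most $S$ efficiently decidable cells. With probability at least $1-\delta$, there is a set of regular windows such that:

- **(S1)** $\nu(z_u\text{ is not regular})\le\zeta$.
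- **(S2)** For each state $s$, the regular windows that decode to $s$ lie in a common cell.
- **(S3)** If regular windows $z,\tilde z$ share a cell, then $D_u(\phi^\star(z),\phi^\star(\tilde z))\le\beta$.

**The procedure.** Set
$$\kappa=\frac\zeta{2S},\qquad\lambda=\frac{\beta\kappa^2}{16},\qquad\gamma=\frac\lambda{30},\qquad\delta_0=\frac{\delta}{10S^2},$$
$$n_1=\Big\lceil\frac1\kappa\log\frac S{\delta_0}\Big\rceil,\qquad n_2=\Big\lceil\frac2\lambda\log\frac1{\delta_0}\Big\rceil,\qquad\iota=\min\Big\{\frac\lambda4,\frac{\delta_0}{n_1}\Big\}.$$

Split keeps a list $G$ of tests with values in $[-1,1]$, initially containing only the zero test. The *signature* of a state is $v(s)=(v_g(s))_{g\in G}$. Distances between signatures are in the maximum norm. There are two operations.

*Cluster.* For each $g\in G$, regress $g(y_u)$ on $z_u$ to accuracy $\gamma\iota/|G|$. This gives a vector estimate $\hat v(z)$. Draw $n_1$ windows and scan their estimates. Keep an estimate as a *center* if it is more than $2\gamma$ from every earlier center, stopping at $S$ centers.

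*Refine.* For each center $c$, let $W=\{z:\|\hat v(z)-c\|\le14\gamma\}$. To form an example, draw independent pairs $(z,y)$ and $(\tilde z,\tilde y)$ from $\nu$, and a uniform sign $b$. The input is $(z,y)$ if $b=1$ and $(z,\tilde y)$ otherwise. The label is $2b\,\mathbb 1_W(z)\mathbb 1_W(\tilde z)$. Apply Lemma A.1 at accuracy $\lambda$ to obtain $q$. Then draw $n_2$ windows $z$ and add each test $q(z,\cdot)$ to $G$.

Split performs Cluster followed by Refine $S^2$ times, and then one more Cluster. It returns the cells $\{z:\|\hat v(z)-c\|\le4\gamma\}$ for the final centers $c$.

*Proof of Lemma C.1.* We always have $|G|\le1+S^3n_2$, which gives efficiency. Call a state *heavy* if $\nu(s_u=s)\ge\kappa$. Call a window *accurate* if $\|\hat v(z)-v(\phi^\star(z))\|\le\gamma$.

**Step 1: the centers.** Each regression is well specified, because the future is independent of the window given the state. By Markov's inequality, a window is inaccurate with probability at most $\iota$.

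Except with probability $2\delta_0$, the $n_1$ sampled windows are all accurate and include every heavy state. Two samples of the same state then have estimates within $2\gamma$. So there is at most one center per state, and stopping at $S$ centers discards nothing. Moreover, every heavy state has its signature within $3\gamma$ of a center.

**Step 2: progress.** Consider the following property of $G$.

> **(P)** Any two heavy states whose signatures are within $10\gamma$ satisfy $D_u\le\beta$.

Adding tests cannot decrease distances, so (P) persists once it holds. Suppose it fails before a Refine operation, for heavy states $s^1,s^2$. Then $|v_g(s^1)-v_g(s^2)|>\beta$ for some $g\in\mathcal G_u$.

Choose a center $c$ within $3\gamma$ of $v(s^1)$. Its set $W$ contains every accurate window of $s^1$ and of $s^2$. Let $\omega(s)=\nu(z_u\in W,\ s_u=s)$ and $\Omega=\sum_s\omega(s)$. Since $\iota\le\kappa/2$, we have $\omega(s^1),\omega(s^2)\ge\kappa/2$ and $\Omega\ge\kappa$.

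Write $s,\tilde s$ for the states of $z,\tilde z$. The correlation of a function $f$ with the label is
$$\Gamma(f)=\mathbb E\Big[\mathbb 1_W(z)\mathbb 1_W(\tilde z)\big(v_{f(z,\cdot)}(s)-v_{f(z,\cdot)}(\tilde s)\big)\Big].\tag{5}$$
For the concept $f_i=\mathbb 1\{\phi^\star(z)=s^i\}\,g(y)$, this becomes
$$\Gamma(f_i)=\omega(s^i)\,\Omega\,\big(v_g(s^i)-\bar v\big),\qquad\bar v=\frac1\Omega\sum_s\omega(s)v_g(s).$$
One of the two values $v_g(s^i)$ is at least $\beta/2$ from $\bar v$. Hence $\max_i|\Gamma(f_i)|\ge\beta\kappa^2/4=4\lambda$, and Lemma A.1 gives $\Gamma(q)\ge3\lambda$.

Let $\Delta(z)\in[0,2]$ be the maximum of $|v_{q(z,\cdot)}(s)-v_{q(z,\cdot)}(\tilde s)|$ over pairs of states whose signatures lie within $15\gamma$ of $c$. When $z$ and $\tilde z$ are both accurate, the integrand in (5) for $f=q$ is at most $\Delta(z)$. Otherwise it is at most 2. Thus
$$\mathbb E\Delta(z)\ge3\lambda-4\iota\ge2\lambda,\qquad\text{and so}\qquad\Pr[\Delta(z)>\lambda]\ge\lambda/2 .$$
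Except with probability $\delta_0$, one of the $n_2$ sampled windows has $\Delta(z)>\lambda$. Its test moves some pair of states from distance at most $30\gamma=\lambda$ to distance greater than $\lambda$.

There are fewer than $S^2$ pairs of distinct states, and each can be moved in this way only once. So (P) holds after $S^2$ refinements.

**Step 3: the cells.** Call a window regular if it is accurate for the final $\hat v$ and its state is heavy. Irregular windows have probability at most $S\kappa+\iota\le\zeta$, which is (S1).

The accurate windows of a heavy state have estimates within $4\gamma$ of one center, which is (S2). Two regular windows in one cell have heavy states with signatures within $10\gamma$, so (P) gives (S3).

The sampling failures total at most $(2(S^2+1)+S^2)\delta_0\le\delta/2$. ∎

## Appendix D. Proofs of Theorems 4.1 and 4.4

Let $k=2m$ for Theorem 4.1 and $k=1$ for Theorem 4.4. Set
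$$\theta=\frac{\epsilon}{2S^2HA^k},\qquad\tau=\frac{\theta^2}{8S},\qquad\sigma=\frac{\tau}{1+S^2H^2}.$$
The subroutines are run as follows.

- Every call to Split or Plan has failure probability $1/(12S^2H^2)$.
- Plan uses $\sigma$, with $\xi=\theta/4$ during exploration and $\xi=\epsilon/2$ in the final call.
- For Theorem 4.1, Split uses $\beta=\theta/2$ and $\zeta=\sigma\theta/8$.
- For Theorem 4.4, Split uses $\beta=\alpha\theta/(8SH)$ and the value of $\zeta$ in (2) for $\xi=\theta/4$. By (S1) and (S2), its cells form a guard.

There are at most $3S^2H^2$ calls, so all succeed with probability at least $3/4$. We assume that they do. The efficiency claims follow from Lemmas B.1 and C.1.

Each round adds at most $SH$ policies, so $|\Psi|\le1+S^2H^2$. At the start of a round, define the *known* states by
$$\mathcal K_t=\Big\{s:\max_{\pi\in\Psi}\Pr\nolimits^\pi[s_t=s]\ge\tau\Big\}.$$
Then $\nu_t(s_t=s)\ge\sigma$ for $s\in\mathcal K_t$, as Lemma B.1 requires. The sets $\mathcal K_t$ only grow.

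Call $\Psi$ *complete* if $\Pr^\pi[E_H^c]\le\epsilon/2$ for every latent policy $\pi$. We show that a round that starts with an incomplete $\Psi$ enlarges some $\mathcal K_t$.

**Step 1: locating an exit.** Suppose $\Pr^\pi[E_H^c]>\epsilon/2$. Considering the first unknown state, we find $t$ and $s^*\notin\mathcal K_t$ with
$$\Pr\nolimits^\pi[E_{t-1},\ s_t=s^*]>\frac\epsilon{2SH}=S\theta A^k .$$
Replacing $j$ actions of a deterministic policy by uniform ones retains at least an $A^{-j}$ fraction of the probability of any event. If $t\le k$, the uniform policy would reach $s^*$ with probability at least $S\theta\ge\tau$, contradicting $s^*\notin\mathcal K_t$. So $h=t-k\ge1$.

Let $\pi'$ follow $\pi$ before step $h$ and play uniformly afterwards. Put $u=h+m$ for Theorem 4.1 and $u=h$ for Theorem 4.4. Let $U(s)=\Pr[s_t=s^*\mid s_u=s]$ under uniform actions. Then
$$\sum_s\Pr\nolimits^{\pi'}[E_h,\ s_u=s]\,U(s)\ge S\theta .$$
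Some term is at least $\theta$, so there is a state $s^\circ$ with
$$\Pr\nolimits^{\pi'}[E_h,\ s_u=s^\circ]\ge\theta\qquad\text{and}\qquad U(s^\circ)\ge\theta.\tag{6}$$

**Step 2: progress for Theorem 4.1.** The window $z_u$ is part of $y_h$. Its law given $s_h$ is therefore the same for all policies that are uniform from step $h$ on. Since known states have mass at least $\sigma$ under $\nu_h$, (S1) shows that every such policy satisfies
$$\Pr[s_h\in\mathcal K_h,\ z_u\text{ is irregular}]\le\zeta/\sigma=\theta/8.\tag{7}$$

By (6) and (7), the state $s^\circ$ has a regular window. Let $C$ be a cell containing all its regular windows. Then $\Pr^{\pi'}[E_h,\ z_u\in C]\ge7\theta/8$. By Lemma B.1, the controller $\hat\pi$ computed for $C$ satisfies
$$\Pr\nolimits^{\hat\pi}[z_u\in C]\ge5\theta/8 .$$

If $\hat\pi$ visits an unknown state at step $h$ with probability at least $\tau$, then $\mathcal K_h$ grows. Otherwise $\Pr^{\hat\pi}[s_h\notin\mathcal K_h]\le S\tau\le\theta/8$. Together with (7), this shows that under $\hat\pi$ the window $z_u$ is a regular member of $C$ with probability at least $\theta/4$.

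On reachable states, $U=v_g$ for the test $g=\mathbb 1\{\phi^\star_t(z_t)=s^*\}$. This test belongs to $\mathcal G_u$ because $t=u+m$. By (S3), the state $s$ of any regular member of $C$ has $U(s)\ge U(s^\circ)-\beta\ge\theta/2$. Hence
$$\Pr\nolimits^{\hat\pi}[s_t=s^*]\ge\theta^2/8\ge\tau,$$
and $\mathcal K_t$ grows.

**Step 3: progress for Theorem 4.4.** Here $u=h$, so (6) implies $s^\circ\in\mathcal K_h$. Let $C$ be a cell at step $h$ containing all regular windows of $s^\circ$, and let $\hat\pi$ be the guarded controller computed for $C$. By item 1 of Lemma B.1, $s^\circ$ has a regular window, so $\underline w(s^\circ)=1$. By (6) and item 3, $\hat\pi$ holds a reference in $C$ at step $h$ with probability at least $3\theta/4$.

Call $\hat\pi$ *faithful* at step $j$ if it has halted, or if its reference $z$ satisfies $D_j(s_j,\phi^\star(z))\le\beta$. Suppose that the window scored on entering step $j$ is regular and decodes to the true state $s_j$. All references are regular, so the guard and (S3) make the controller faithful at step $j$. In particular, it is faithful at step 1 except with probability $\zeta\le\eta$, where $\eta=\theta/(8H)$.

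Now suppose it is faithful at step $j<h$, at node $(z,a)$. By Assumption 4.3, the laws of $(s_{j+1},o_{j+1})$ from $(s_j,a)$ and from $(\phi^\star(z),a)$ are within total variation distance $S\beta/\alpha$. Under the second law, Lemma 3.1 and item 2 of Lemma B.1 show that, with probability at least $1-\eta$, the window $z\oplus(a,o_{j+1})$ is regular and decodes to $s_{j+1}$. So faithfulness is lost at step $j+1$ with conditional probability at most
$$\eta+S\beta/\alpha=\theta/(4H).$$

Summing over steps, faithfulness is ever lost with probability at most $\theta/4$. With probability at least $\theta/2$, then, the controller is faithful at step $h$ and holds a reference in $C$. On that event, (S3) and the triangle inequality give $D_h(s_h,s^\circ)\le2\beta$. Assumption 4.3 yields $U(s_h)\ge\theta-2\beta/\alpha\ge\theta/2$. Hence
$$\Pr\nolimits^{\hat\pi}[s_t=s^*]\ge\theta^2/4\ge\tau,$$
and $\mathcal K_t$ grows.

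**Step 4: conclusion.** There are $SH$ pairs of a step and a state, and completeness persists once it holds. So $\Psi$ is complete after $SH$ rounds. Proposition 3.2, applied with an optimal latent policy, shows that the final controller has value at least $V^\star-\epsilon$.

This proves both theorems with success probability $3/4$. To reach $1-\delta$, run the algorithm independently $\lceil\log_4(2/\delta)\rceil$ times with accuracy $\epsilon/2$. Estimate the value of each output to within $\epsilon/4$ on fresh episodes, with total failure probability $\delta/2$, and return the best. The sample bound in Theorem 4.1 follows from $|\mathcal C_h|\le3S^2\max_j|\Phi_j|^2$. ∎

## Appendix E. Proofs of Corollary 4.2 and Proposition 5.1

*Proof of Corollary 4.2.* Let $\Phi_h$ consist of all decoders whose indicators are linear in $\psi_h$. Every concept in $\mathcal C_h$ is then linear in $\psi_h(z)\otimes(1,\psi_{h+m}(z_{h+m}))$, where $z_{h+m}$ is read from $y$. This vector has dimension $d(d+1)$. For $h+m>H$, use $\psi_h(z)$ alone.

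We implement the oracle by the $L_1$ regression method of Kalai et al. (2008). By linear programming, find a linear function $p$ of these features that minimizes the empirical mean of $|p-b|$. Its loss is at most the empirical error of every concept in $\mathcal C_h$.

For a uniform threshold $x\in[0,1]$, the classifier $\mathbb 1\{p>x\}$ errs on an example with probability at most $|p-b|$. So the empirically best threshold has empirical error at most that of every concept. The resulting classifier and all the concepts are halfspaces in the features, a class of VC dimension at most $d(d+1)+1$. Uniform convergence gives Definition 2.3 with $n=O((d^2+\log(1/\delta))/\xi^2)$ and polynomial running time. Apply Theorem 4.1. ∎

*Proof of Proposition 5.1.* Let first observations be elements of $[N]$ and second observations be subsets of $[N]$. Label the states 0 and 1. Let $\Phi_1$ contain the constant decoder 0. Let $\Phi_2$ contain the constant decoder 0 and $\phi(o_1,a_1,o_2)=\mathbb 1\{o_1\in o_2\}$.

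For each $E\subseteq[N]$, consider the POMDP that stays in state 0, has zero rewards, emits a uniform $o_1$, and then emits $o_2=E$. The constant decoders are correct for it. The function $\phi$ is one of the induced value functions, and its Bellman backup is $\mathbb 1\{o_1\in E\}$. As $E$ varies, these backups include every Boolean function on $[N]$. ∎
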